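# Benign Overfitting with a Learned Link Costs Exactly One Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the least complex network $x\mapsto\phi(W^Tx)$ that interpolates noisy Gaussian data is consistent. Both the link $\phi$ and the $m$ filters, the columns of $W$, are learned. Complexity is $\mathrm{Lip}(\phi)\|W\|_F$, which for $m=1$ is the measure proposed by Zhou, Dai, Koehler and Srebro (2023) for weight-tied networks. In a regime where linear interpolation is benign, and for a smooth Lipschitz target, the interpolant is consistent if and only if $m$ strictly exceeds the number of directions in which the target is nonlinear. In particular, the only smooth targets on which a weight-tied network overfits benignly are affine. When the filters suffice to express the target but none is spare, overfitting is tempered. For one filter, a nonlinear polynomial target and noise $\pm\sigma$, the learned link becomes a sawtooth as $\sigma\to0$, and the ratio of its test error to the Bayes error tends to $4/3$.

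## 1 Introduction

Optimistic rates give a two-step explanation of benign overfitting. First, the test error of every interpolant is bounded by its squared complexity, with leading constant one. Second, the least complexity needed to interpolate is shown to match the best achievable error. Zhou et al. (2023) carry out both steps for phase retrieval, ReLU regression and matrix sensing.

Their last example is the weight-tied network
$$h(x)=\sum_{j=1}^N a_j(\langle w,x\rangle-b_j)_+,\qquad b_1\le\dots\le b_N. \tag{1}$$
Here they carry out only the first step, and obtain the complexity measure $\max_j|\sum_{i\le j}a_i|\cdot\|w\|$. This example differs from the others because the link is learned. It suggests a question that, to our knowledge, has not been asked: *does the least complex interpolating network overfit benignly?*

For a fixed invertible link, interpolation is generally inconsistent, because it amounts to linear regression on transformed labels (Shamir, 2022). That argument does not cover a learned link, which could compensate for the transformation. Moreover, the same complexity measure gives a consistent estimator when used as a constraint on least squares.

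We answer the question for any fixed number $m$ of filters. The interpolant fits a label by moving the pre-activation of that sample to the corresponding level set of $\phi$. This is cheap only where $\phi$ is as steep as its Lipschitz constant allows. Wherever a smooth link has slack, folding it lowers the complexity. Consistency therefore forces the target to solve an eikonal equation, and so to be linear along some direction available to the network. Such a direction exists exactly when one filter is left over after the nonlinear part of the target has been represented (Theorem 3).

Without that filter, the test error is still at most a constant times the noise variance, provided the network can express the target (Theorem 4). In one regime we determine both the constant and the shape of the learned link (Theorem 5).

## 2 Related Work

**Optimistic rates and consistent losses.** Our covariance conditions go back to Bartlett et al. (2020), and the two-step strategy to Koehler et al. (2021). Zhou et al. (2022) introduced Moreau envelopes to this subject. Zhou et al. (2023) find the consistent loss for two fixed links by adding a minimal norm correction to a reference predictor, and Theorem 2 uses their construction. The closest negative result is that of Shamir (2022). Barzilai and Shamir (2026) extend the linear theory to general norms and distributions. None of these interpolants learns its link.

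**Overfitting in neural networks.** The term *tempered* is due to Mallinar et al. (2022). Inconsistency of ReLU networks and their kernels is known in fixed dimension (Kornowski et al., 2023; Haas et al., 2023; Joshi et al., 2024), while high dimension can make overfitting benign (Frei et al., 2022; Kornowski et al., 2023). Harel et al. (2024) prove tempered bounds for minimal threshold networks. Vardhan et al. (2026) study flat interpolants of multi-index models with vanishing noise. The obstruction found here occurs at fixed noise and in arbitrarily high dimension, and one more filter removes it.

**Techniques.** Montanari and Zhou (2022) control all low-dimensional projections of an isotropic Gaussian sample in Wasserstein distance. Lemma 2 is an anisotropic statement of that kind. Our regime does not require a matrix Gordon inequality such as that of Bosch (2026). Improving a function by fine oscillations is a classical idea in the calculus of variations (see Müller, 1999). The fact that entire $C^1$ solutions of the eikonal equation are affine is also classical (see Caffarelli and Crandall, 2010).

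## 3 Problem Formulation

We consider predictors $h(x)=\phi(W^Tx)$, with $W\in\mathbb R^{d\times m}$ and $\phi:\mathbb R^m\to\mathbb R$ Lipschitz. The test error is $L(h)=\mathbb E(h(x)-y)^2$. Rescaling $W$ lets us assume $\mathrm{Lip}(\phi)\le1$. Given $n$ i.i.d. samples, the least complex interpolant therefore solves
$$\text{minimize }\|W\|_F\quad\text{subject to}\quad \mathrm{Lip}(\phi)\le1,\quad \phi(W^Tx_i)=y_i\ \text{ for all } i\le n. \tag{2}$$
Throughout, $\hat h=\hat\phi(\hat W^T\cdot)$ is **any** feasible point whose objective is within a factor $1+o(1)$ of the minimum.

This includes the least complex network (1), with the Euclidean norm on $w$, whenever $N\ge n$. Indeed, the partial sums of the $a_j$ are the slopes of the link. Also, a 1-Lipschitz function on $n$ points has a 1-Lipschitz piecewise linear extension that vanishes far to the left and has at most $n$ breakpoints.

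We fix $k$ and $m$ and let $n\to\infty$. The quantities $d$, $\Sigma$ and $W_*$ below may depend on $n$.

- **(A)** $x\sim\mathcal N(0,\Sigma)$.
- **(B)** $\eta=W_*^Tx\sim\mathcal N(0,I_k)$ for some $W_*\in\mathbb R^{d\times k}$, and $y$ is a function of $\eta$ and of noise independent of $x$. The law of $(\eta,y)$ does not depend on $n$, and $\mathbb Ey^2<\infty$.

The *target* is $g(\eta)=\mathbb E[y\mid\eta]$. The Bayes error is $\sigma^2=\mathbb E(y-g(\eta))^2$, assumed positive. Let $\Sigma^\perp$ be the covariance of $x^\perp=x-\Sigma W_*\eta$, which is independent of $(\eta,y)$. Put
$$T=\operatorname{Tr}\Sigma^\perp,\qquad R=T^2/\operatorname{Tr}[(\Sigma^\perp)^2],\qquad \kappa=n\|\Sigma\|_{op}/T .$$

- **(C)** $R/n\to\infty$ and $\|W_*\|_F^2\,T/n\to0$.
- **(D)** $\kappa^{\max(m,2)/2}\le n^{1-c}$ for some fixed $c\in(0,1)$.

Assumption (C) is the benign overfitting condition of Zhou et al. (2023). It implies $\kappa\to\infty$. Assumption (D) is additional, and prevents the link from memorizing the sample on its own. For $m\le2$ it reads $\|\Sigma\|_{op}\le n^{-c}T$.

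For example, let $\eta$ be the first $k$ coordinates of $x$ and let $\Sigma=\mathrm{diag}(I_k,\frac{T}{d-k}I_{d-k})$. Then (C) and (D) hold if $d/n\to\infty$ and $T=n^a$ with $\max(0,1-2/m)<a<1$.

## 4 Optimistic Rate and the Consistent Loss

The network bound of Zhou et al. (2023, Corollary 2) does not apply to (2). It needs $N\ll n$. It also assumes hypercontractivity uniformly over all parameters, which fails for a unit $a(t-b)_+$ with $a$ and $b$ large. We use the following asymptotic substitute. Write $L_f(W)=\mathbb Ef(W^Tx,y)$, and write $\hat L_f(W)$ for the empirical mean.

**Theorem 1.** *Assume (A)–(D) and fix $B>0$. There are random variables $\epsilon_n\to0$ in probability with the following property. For every $\gamma\ge0$, every $f:\mathbb R^m\times\mathbb R\to[0,\infty)$ satisfying*
$$|\sqrt{f(t,y)}-\sqrt{f(t',y')}|\le\|t-t'\|+\gamma|y-y'|, \tag{3}$$
*and every $W$ with $\|W\|_F\le B\sqrt{n/T}$,*
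$$\sqrt{L_f(W)}\le\sqrt{\hat L_f(W)}+\|W\|_F\sqrt{T/n}+(1+\gamma)\epsilon_n .$$

For $m\ge k$, it follows that least squares over 1-Lipschitz links and $\|W\|_F\le B_n$ is consistent whenever $\|W_*\|_F\ll B_n\ll\sqrt{n/T}$. The failures below are therefore caused by interpolation.

To find the loss that the interpolant minimizes, define
$$\ell^\phi_\gamma(t,y)=\min_{u\in\mathbb R^m}\Big\{\|u\|^2+\gamma^2(\phi(t+u)-y)^2\Big\},\qquad \ell^\phi_\infty(t,y)=\operatorname{dist}(t,\phi^{-1}(y))^2 ,$$
where the distance to the empty set is infinite. The first loss is a scaled Moreau envelope of the square loss, and is also the loss of orthogonal distance regression (Boggs et al., 1987). Its square root is the distance from $(t,\gamma y)$ to the graph of $\gamma\phi$, so it satisfies (3). It increases to $\ell^\phi_\infty$ as $\gamma\to\infty$. Let
$$D_m=\inf\big\{\mathbb E\,\ell_\infty^\phi(A\eta,y):\ A\in\mathbb R^{m\times k},\ \mathrm{Lip}(\phi)\le1\big\}.$$
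Since $\ell^\phi_\infty(t,y)\ge(\phi(t)-y)^2$, we have $D_m\ge\sigma^2$. Taking $A=0$ and $\phi(t)=t_1$ gives $D_m\le\mathbb Ey^2$.

**Theorem 2.** *Under (A)–(C), problem (2) is feasible with probability tending to one, and $\|\hat W\|_F^2\,T/n\le D_m+o_P(1)$.*

Both $(\hat\phi(t)-y)^2$ and $\ell_\gamma^{\hat\phi}$ vanish on the training set. Theorem 1 is uniform in $f$, so it applies to both.

**Corollary 1.** *Under (A)–(D), for each fixed $\gamma<\infty$,*
$$L(\hat h)\le D_m+o_P(1),\qquad \mathbb E_{x,y}\,\ell^{\hat\phi}_\gamma(\hat W^Tx,y)\le D_m+o_P(1).$$

The first inequality gives our upper bounds. The second restricts the shape of $\hat\phi$ and gives our lower bounds.

## 5 Applications

### 5.1 Benign Overfitting Requires a Spare Filter

Define the *nonlinear rank* of $g\in C^1(\mathbb R^k)$ by
$$\rho(g)=\dim\operatorname{span}\{\nabla g(a)-\nabla g(a'):a,a'\in\mathbb R^k\}.$$
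It is the least $r$ such that $g$ is a linear function plus a function of $r$ linear forms. We also use a condition on the noise, which holds for Gaussian noise in particular.

- **(E)** For every $\epsilon>0$, $\Pr(0<|y-g(\eta)|<\epsilon\mid\eta)>0$ almost surely.

**Theorem 3.** *Assume (A)–(E), and let $g$ be continuously differentiable. If $m\ge2$, assume also that $g$ is Lipschitz.*

1. *If $m>\rho(g)$, then $L(\hat h)\to\sigma^2$ in probability.*
2. *If $m\le\rho(g)$, then there is $\Delta>0$, depending only on $m$ and the law of $(\eta,y)$, such that $L(\hat h)\ge\sigma^2+\Delta$ with probability tending to one.*

*In particular, the least complex weight-tied network is consistent if and only if $g$ is affine.*

Two filters can represent both $\sin\eta_1+\eta_2$ and $\sin\eta_1+\sin\eta_2$. Interpolation with two filters learns the first target but not the second, which needs three. The gap $\Delta$ does not depend on $\Sigma$, so further overparameterization does not close it.

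The first part follows from Corollary 1 and a bound that needs no smoothness or correct specification. It says that interpolating with $m$ filters is asymptotically at least as good as the best predictor with $m-1$ filters and a linear term.

**Proposition 1.** *For every $b\in\mathbb R^k$, $U\in\mathbb R^{(m-1)\times k}$ and Lipschitz $g_0$,*
$$D_m\le\mathbb E\big(y-\langle b,\eta\rangle-g_0(U\eta)\big)^2 .$$

Smoothness cannot be dropped from the second part. If $k=1$, $y\ge0$ and $g(\eta)=|\eta|$, the link $\phi(t)=|t|$ gives $D_1=\sigma^2$. Thus phase retrieval remains benign when its link is learned. The kink allows a nonlinear link to have maximal slope almost everywhere.

### 5.2 Tempered Overfitting

The loss $\ell^\phi_\infty$ can be huge or infinite at the true link, for instance when that link is bounded and the noise is not. Nevertheless, the damage is bounded independently of the target.

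**Theorem 4.** *Let $m\ge k$ and $\xi=(y-g(\eta))/\sigma$. Suppose that $g(\eta)$ and $\xi$ have finite eighth moments. Then*
$$D_m\le C\,\mathbb E[\xi^8]\,\sigma^2$$
*for an absolute constant $C$. If $|\xi|\le b$ almost surely, then $D_m\le(1+b^2/3)\sigma^2$. Under (A)–(D), both bounds hold for $L(\hat h)$ up to $o_P(1)$.*

Together with Theorem 3, this shows that overfitting is tempered when $m=k=\rho(g)$. The proof adds to the target a random sawtooth that passes through every likely label near every point.

### 5.3 The Sawtooth in Weight-Tied Networks

The interpolant itself can be forced to take this shape. For $m=1$, magnify the learned link around a fresh test point:
$$\hat\psi(p)=\frac{\hat\phi(\hat W^Tx+\sigma p)-g(\eta)}{\sigma},\qquad p\in\mathbb R.$$
Given the training set, this is a random element of $C(\mathbb R)$, with the topology of locally uniform convergence. Fix any metric for weak convergence of laws on this space.

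**Theorem 5.** *Assume (A)–(D) with $k=m=1$. Let $y=g(\eta)+\sigma\xi$, where $\xi$ is independent of $\eta$ and has a fixed law with mean zero, variance one and finite eighth moment. Let $g$ be $C^1$ but not Lipschitz, with $\mathbb Eg(\eta)^8<\infty$. Any polynomial of degree at least two qualifies.*

1. *There is $c_\xi>0$, depending only on the law of $\xi$, such that for every sufficiently small fixed $\sigma$, we have $L(\hat h)\ge(1+c_\xi)\sigma^2$ with probability tending to one.*
2. *Let $\xi$ be uniform on $\{\pm1\}$ and let $\epsilon>0$. For every sufficiently small fixed $\sigma$, with probability tending to one,*
$$\left|L(\hat h)/\sigma^2-\tfrac43\right|\le\epsilon,$$
*and the law of $\hat\psi$ is within $\epsilon$ of that of the triangle wave with slopes $\pm1$, range $[-1,1]$ and uniform phase.*

In the second case, Theorems 1, 2 and 4 place $\|\hat W\|_F^2T/n$ between $L(\hat h)$ and $\frac43\sigma^2$, up to $o_P(1)$. So in the small-noise limit, the optimistic rate predicts the error of this inconsistent interpolant exactly.

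## 6 Conclusion

A network with a learned link must both represent the target and respond to small displacements of its training inputs. With a spare filter it can separate these tasks. Without one, minimizing complexity distorts the link by an amount that does not vanish with the sample size.

Our results are asymptotic, with $k$ and $m$ fixed, and concern near-global minimizers of $\mathrm{Lip}(\phi)\|W\|_F$. We do not know whether the same threshold holds for weight decay or gradient descent, or which constant replaces $4/3$ for Gaussian noise.

## A Organization of the Appendices

Appendix B collects facts about Gaussian samples. Appendix C proves Theorem 1. Appendix D contains the constructions behind Theorem 2, Proposition 1 and Theorem 4. Appendices E and F prove Theorems 3 and 5.

## B Preliminaries

**Empirical measures.** Let $\mathsf W_2$ denote the quadratic Wasserstein distance. If $\nu_n$ is the empirical measure of $n\ge2$ samples from $\nu=\mathcal N(0,I_m)$, then
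$$\mathbb E\,\mathsf W_2(\nu_n,\nu)\le C_m\,n^{-1/\max(m,2)}\log n. \tag{4}$$
For $m=2$ this is due to Ledoux (2017), and the case $m=1$ follows by projection. For $m\ge3$, Ledoux and Zhu (2021) prove it without the logarithm.

**Splitting the covariance.** Let $\lambda_i$ be the eigenvalues of $\Sigma^\perp$. Put $\Lambda_i=n\lambda_i/T$ and $\delta=(n/R)^{1/4}\to0$. Then
$$\Lambda_i\le\kappa,\qquad\sum_i\Lambda_i=n,\qquad\sum_i\Lambda_i^2=\delta^4n. \tag{5}$$
Let $x''$ be the projection of $x^\perp$ onto the eigenvectors with $\Lambda_i\le\delta$, and let $x'=x-x''$. By (5), the covariance $\Sigma''$ of $x''$ satisfies
$$\|\Sigma''\|_{op}\le\delta T/n,\qquad (1-\delta^3)T\le\operatorname{Tr}\Sigma''\le T.$$
Let $X$ and $X''$ be the matrices with rows $x_i$ and $x_i''$.

**Lemma 1.** *$\|X''\|_{op}^2\le(1+o_P(1))T$ and $\lambda_{\min}(XX^T)\ge(1-o_P(1))T$.*

*Proof.* Let $Z\in\mathbb R^{n\times d}$ be standard Gaussian. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^n$ gives, with probability at least $1-2e^{-n}$,
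$$\|Z\Sigma''Z^T-(\operatorname{Tr}\Sigma'')I_n\|_{op}\le C\Big(\sqrt{n\operatorname{Tr}[(\Sigma'')^2]}+n\|\Sigma''\|_{op}\Big)\le C(\delta^2+\delta)T.$$
Now $X''X''^T$ has the law of $Z\Sigma''Z^T$, and $XX^T$ has the law of $Z\Sigma Z^T\succeq Z\Sigma''Z^T$. ∎

## C Proof of Theorem 1

Let $\mathcal K=\{W:\|W\|_F\le B\sqrt{n/T}\}$. Let $\mu_W$ be the law of $(W^Tx',y)$, and let $\hat\mu_W$ be its empirical version.

**Lemma 2.** *$\sup_{W\in\mathcal K}\mathsf W_2(\hat\mu_W,\mu_W)\to0$ in probability.*

*Proof.* Fix $\alpha\in(0,1)$. Constants $C$ may depend on $\alpha,B,k,m$. We first replace the coordinates of $x'$ other than $\eta$ by fresh noise, one block at a time. We then treat the remaining low-dimensional family.

*Step 1: replacement.* Let $J$ be the least integer with $4^J\ge\kappa$. Define
$$I_1=\{i:\delta<\Lambda_i\le4\},\qquad I_j=\{i:4^{j-1}<\Lambda_i\le4^j\}\quad(2\le j\le J).$$
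By (5), $|I_j|\le16^{1-j}\delta^2n$ for large $n$. We can write
$$W^Tx'=A\eta+\sum_{j=1}^JV_j^Tz_j ,$$
where the $z_j\sim\mathcal N(0,I_{|I_j|})$ are independent of each other and of $(\eta,y)$, and $A,V_j$ are linear in $W$. Put $S_j=(\sum_{l\le j}V_l^TV_l)^{1/2}$ and $S_0=0$. For $W\in\mathcal K$,
$$\|V_j\|_F\le\|S_j\|_F\le B2^j,\qquad\|A\|_F^2+\|S_J\|_F^2\le s^2:=B^2\kappa .$$

Draw fresh independent $\zeta_i\sim\mathcal N(0,I_m)$. Let $\Psi_j(W)$ be the $\mathsf W_2$ distance from $\mu_W$ to the empirical measure of
$$\Big(A\eta_i+S_j\zeta_i+\sum_{l>j}V_l^Tz_{i,l},\ y_i\Big),\qquad i\le n.$$
The lemma concerns $\Psi_0$. The matrix with rows $(\eta_i,\zeta_i,z_{i,1},\dots,z_{i,J})$ is standard Gaussian with $o(n)$ columns. Hence the event $\mathcal E$ that its operator norm is at most $2\sqrt n$ has probability tending to one.

Fix $W$ and $j$, and condition on all $\eta_i$, $y_i$ and $z_{i,l}$ with $l>j$. Then $\Psi_{j-1}(W)$ and $\Psi_j(W)$ have the same conditional law. Each is a $(B2^j/\sqrt n)$-Lipschitz function of standard Gaussians. Gaussian concentration gives
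$$\Pr\Big(|\Psi_j(W)-\Psi_{j-1}(W)|>2B2^j\sqrt{2u/n}\Big)\le4e^{-u}. \tag{6}$$

Partition $\mathcal K$ into cells within which $A,S_{j-1},S_j,S_J$ each vary by at most $\alpha2^{-j}$ in Frobenius norm, and $V_l$ varies by at most $\alpha2^{-l}$ for every $l\ge j$. By the volume bound, the logarithm of the number of cells can be taken to be
$$N_j\le C\log n+C\sum_{l\ge j}l\,|I_l|\le C(\log n+j16^{-j}\delta^2n).$$
Since $\mu_W$ is the law of $(A\eta+S_J\zeta,y)$, on $\mathcal E$ each of $\Psi_{j-1}$ and $\Psi_j$ varies by at most $10\alpha2^{-j}$ within a cell.

Apply (6) with $u=N_j+\log n$ to one point of each cell, and sum over $j\le J=O(\log n)$. With probability tending to one,
$$\sup_{\mathcal K}|\Psi_0-\Psi_J|\le20\alpha+C\sqrt{\kappa\log n/n}+C\delta=20\alpha+o(1),$$
where the last step uses (D).

*Step 2: the low-dimensional family.* The quantity $\Psi_J$ depends on $W$ only through $M=(A,S_J)$. We have $\|M\|_F\le s$, and on $\mathcal E$ the dependence is 3-Lipschitz. So it suffices to consider a $(1/n)$-net of such $M$, which has size $n^{O(1)}$.

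Choose a function $\bar y$ of $y$ that takes finitely many values and satisfies $\mathbb E(y-\bar y)^2\le\alpha^2$. With probability tending to one, the empirical mean of $(y-\bar y)^2$ is at most $4\alpha^2$.

Fix $M$ in the net. Put $t=A\eta+S_J\zeta$, and let $\mu$ and $\hat\mu$ be the population and empirical laws of $(t,y)$. Put $\beta=1/\log n$. By averaging over translations, choose a grid of cubes of side $\alpha$ such that $t$ lies within $\beta$ of a cube boundary with probability at most $2m\beta/\alpha$. The following statements hold uniformly in $M$, each with failure probability $n^{-\omega(1)}$.

- The $t$-marginals of $\hat\mu$ and $\mu$ are at $\mathsf W_2$ distance at most $\beta^2$. Indeed, by (4) and (D) this distance has polynomially small mean. It is also an $(s/\sqrt n)$-Lipschitz function of standard Gaussians, and $s/\sqrt n\le Bn^{-c/2}$.
- The laws of the pair (cube containing $t$, $\bar y$) under $\hat\mu$ and $\mu$ are at total variation distance $o(1)$. Indeed, all but $o(1)$ of the mass lies on $O((s\log n)^m)=o(n)$ values. So the expected distance is $o(1)$, and the bounded differences inequality applies.

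A union bound makes both statements hold on the whole net.

Obtain $\tilde\mu$ from $\hat\mu$ by moving the $t$-coordinate along an optimal coupling of the $t$-marginals. Then $\mathsf W_2(\hat\mu,\tilde\mu)\le\beta^2$, and the cube changes with probability at most $\beta^2+2m\beta/\alpha=o(1)$.

The measures $\tilde\mu$ and $\mu$ have the same $t$-marginal, so they give the same mass to every cube. Couple them cube by cube, using a maximal coupling of $\bar y$ within each cube. The $t$-coordinates then differ by at most $\alpha\sqrt m$, and the values of $\bar y$ differ with probability $o(1)$. Therefore
$$\mathsf W_2(\hat\mu,\mu)\le\alpha(\sqrt m+3)+o(1).$$
Combine this with Step 1 and let $\alpha\to0$. ∎

*Proof of Theorem 1.* Let $\epsilon_n'$ be the supremum in Lemma 2. For $W\in\mathcal K$ we have $\mathbb E\|W^Tx''\|^2\le B^2\delta$. Applying (3) and Minkowski's inequality three times,
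$$\begin{aligned}\sqrt{L_f(W)}&\le\Big(\int f\,d\mu_W\Big)^{1/2}+B\sqrt\delta\\&\le\Big(\int f\,d\hat\mu_W\Big)^{1/2}+(1+\gamma)\epsilon_n'+B\sqrt\delta\\&\le\sqrt{\hat L_f(W)}+\frac{\|X''\|_{op}\|W\|_F}{\sqrt n}+(1+\gamma)\epsilon_n'+B\sqrt\delta .\end{aligned}$$
Lemma 1 finishes the proof. ∎

## D Norm Bounds

### D.1 Proof of Theorem 2

Fix $A$ and a 1-Lipschitz $\phi$ with $\mathbb E\ell^\phi_\infty(A\eta,y)<\infty$. Let $u_i$ be a shortest vector with $\phi(A\eta_i+u_i)=y_i$, and let $U$ have rows $u_i$. By Lemma 1, $XX^T$ is invertible with probability tending to one. The matrix
$$W=W_*A^T+X^T(XX^T)^{-1}U$$
satisfies $W^Tx_i=A\eta_i+u_i$, so $(\phi,W)$ is feasible. By (C), Lemma 1 and the law of large numbers,
$$\|W\|_F\sqrt{T/n}\le o(1)+(1+o_P(1))\frac{\|U\|_F}{\sqrt n}=\big(\mathbb E\ell^\phi_\infty(A\eta,y)\big)^{1/2}+o_P(1).$$
Take the infimum over $(\phi,A)$. ∎

### D.2 Proof of Proposition 1

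Let $K>0$ be a Lipschitz constant of $g_0$, and let $\epsilon\in(0,1)$. Define
$$\phi(t)=g_0\big(\tfrac\epsilon K(t_1,\dots,t_{m-1})\big)+\sqrt{1-\epsilon^2}\,t_m,\qquad A\eta=\Big(\tfrac K\epsilon U\eta,\ \tfrac{\langle b,\eta\rangle}{\sqrt{1-\epsilon^2}}\Big).$$
Then $\phi$ is 1-Lipschitz. Moving only the last coordinate shows that
$$\ell^\phi_\infty(A\eta,y)\le\frac{(y-\langle b,\eta\rangle-g_0(U\eta))^2}{1-\epsilon^2}.$$
Take expectations and let $\epsilon\to0$. ∎

### D.3 Proof of Theorem 4

**A random sawtooth.** A *tooth* of height $H$ is the path $0\to H\to-H\to0$ with slopes $\pm1$. Its length is $4H$. Take $H=h_0+h_1Y$, where $h_0\ge0$, $h_1>0$ and $\Pr(Y>a)=(1+a)^{-4}$ for $a\ge0$.

Concatenate independent teeth as a stationary renewal process. Thus the tooth containing the origin is length-biased, the origin is uniform within it, and the other teeth are i.i.d. This gives a stationary 1-Lipschitz function $\psi$, which we take independent of $(\eta,y)$. It satisfies
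$$\mathbb E\psi(0)=0,\qquad\mathbb E\psi(0)^2=\frac{\mathbb EH^3}{3\,\mathbb EH}.$$

Let $\tau(a)$ be the least $r$ with $\psi([-r,r])\supseteq[-a,a]$. It is at most the length of the tooth at the origin plus the lengths of the following teeth, up to and including the first of height at least $a$. The $i$-th following tooth is counted with probability $(1-\Pr(H\ge a))^{i-1}$, independently of its own height. Minkowski's inequality gives
$$\|\tau(a)\|_{L^2}\le4\sqrt{\frac{\mathbb EH^3}{\mathbb EH}}+\frac{8\|H\|_{L^2}}{\Pr(H\ge a)}\le C(h_0+h_1)(1+a/h_1)^4. \tag{7}$$

Define also
$$\tau^*(z)=\inf\{r:z\text{ lies in the interior of }\psi([-r,r])\}.$$
This function is upper semicontinuous in $z$, and $\tau^*(z)\le\tau(|z|+\sigma)$.

**Adding the sawtooth to the target.** Let $g_0$ be bounded and Lipschitz, let $\lambda\in(\frac12,1)$, and put $z=y-g_0(\eta)$. For large $s$, the link
$$\phi(t)=g_0\big((t_1,\dots,t_k)/s\big)+\lambda\psi(t_1)$$
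is 1-Lipschitz. Take $A\eta=(s\eta,0)$, move only the first coordinate, and average over $\psi$. By stationarity, $D_m\le\mathbb Ed_s^2$, where
$$d_s=\inf\{|p|:\lambda\psi(p)+g_0(\eta+pe_1/s)-g_0(\eta)=z\}.$$

The intermediate value theorem gives $d_s\le\tau(2|z|+4\|g_0\|_\infty)$, which is square integrable by (7). It also gives $\limsup_{s\to\infty}d_s\le\tau^*(z/\lambda)$. The reverse Fatou lemma therefore yields $D_m\le\mathbb E\tau^*(z/\lambda)^2$.

By (7) and reverse Fatou again, $z\mapsto\mathbb E_\psi\tau^*(z)^2$ is upper semicontinuous and $O(1+z^8)$. Letting $g_0\to g$ in $L^8$ and $\lambda\to1$, we obtain
$$D_m\le\mathbb E\,\tau^*(\sigma\xi)^2 .$$

**Choosing the heights.** With $h_0=0$ and $h_1=\sigma$, (7) gives
$$D_m\le C\sigma^2\,\mathbb E(2+|\xi|)^8\le C'\sigma^2\,\mathbb E\xi^8.$$

If $|\xi|\le b$, take $h_0=\sigma b$. The range of every maximal monotone piece of $\psi$ then contains $[-\sigma b,\sigma b]$ in its interior. Hence $\tau^*(\sigma\xi)\le|\psi(0)-\sigma\xi|$, and
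$$D_m\le\sigma^2+\frac{\mathbb EH^3}{3\,\mathbb EH}.$$
Letting $h_1\to0$ gives $(1+b^2/3)\sigma^2$. The bounds on $L(\hat h)$ follow from Corollary 1. ∎

## E Proof of Theorem 3

If $m>\rho(g)$, then $g(\eta)=\langle b,\eta\rangle+g_0(U\eta)$ for some $b,U,g_0$ as in Proposition 1. So $D_m=\sigma^2$, and Corollary 1 proves the first part.

Now let $m\le\rho(g)$. Put $v=(\eta,\zeta)$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $(\eta,y)$, and regard $g$ as a function of $v$. For every $W$, the triple $(W^Tx,\eta,y)$ has the law of $(Mv,\eta,y)$ for some $M\in\mathbb R^{m\times(k+m)}$.

By Corollary 1, it suffices to find an integer $j$ for which no 1-Lipschitz $\phi_j$ and matrix $M_j$ satisfy
$$\mathbb E(\phi_j(M_jv)-g(v))^2\le1/j,\qquad\mathbb E\,\ell_j^{\phi_j}(M_jv,y)\le D_m+1/j. \tag{8}$$
We may then take $\Delta=1/j$. Suppose, to the contrary, that such a pair exists for every $j$.

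### E.1 The Limiting Problem

The matrices $M_j$ may diverge, so we take a limit of their inverses. Let $F$ be the span of all gradients of $g$. Then $\dim F\ge\rho(g)\ge m$.

Write $h_j(v)=\phi_j(M_jv)$. For deterministic vectors $a_j\to a$,
$$h_j(v+a_j)\to g(v+a)\quad\text{in probability}. \tag{9}$$
This follows from (8), the continuity of $g$, and the fact that bounded translates of the standard Gaussian have relative densities bounded in $L^2$.

Suppose that $M_je_j\to0$ along a subsequence, for unit vectors $e_j\in F$. We may assume $e_j\to e\in F$. Since $|h_j(v+\tau e_j)-h_j(v)|\le|\tau|\|M_je_j\|$, (9) shows that $g$ is invariant under translation along $e$. Then $e\perp F$, which is impossible.

Hence, for large $j$, the smallest singular value of $M_j|_F$ is bounded away from zero. It follows that $\dim F=m=\rho(g)$, and that the inverses $P_j=(M_j|_F)^{-1}$ are bounded. Pass to a subsequence with $P_j\to P$. By (9), for each $u\in\mathbb R^m$,
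$$\phi_j(M_jv+u)=h_j(v+P_ju)\to g(v+Pu)\quad\text{in probability}.$$
Along a further subsequence, this holds almost surely for all rational $u$. The functions on the left are 1-Lipschitz in $u$, so the convergence is then locally uniform. By continuity of $g$, the map $u\mapsto g(a+Pu)$ is 1-Lipschitz for every $a$.

For a continuous function $h$, define
$$d_h(a,y)=\inf\{\|u\|:h(a+Pu)=y\},\qquad \mathcal J(h)=\mathbb E\,d_h(v,y)^2 .$$
If $\ell_j^{\phi_j}(M_jv,y)$ stays bounded along a subsequence, then its minimizers $u_j$ are bounded and $\phi_j(M_jv+u_j)\to y$. Any limit point $u$ satisfies $g(v+Pu)=y$. Hence $\liminf_j\ell_j^{\phi_j}(M_jv,y)\ge d_g(v,y)^2$ almost surely. Fatou's lemma and (8) give
$$\mathcal J(g)\le D_m<\infty. \tag{10}$$

The function $g$ depends only on the projection of $v$ onto $F$, which is a linear function of $\eta$. From now on we identify $F$ with $\mathbb R^m$ and replace $v$ by this projection. Condition (E) still holds given $v$, by the tower property. Put
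$$\theta(a)=\|P^T\nabla g(a)\|\in[0,1].$$
We cannot have $\theta\equiv0$, since then $d_g(v,y)=\infty$ whenever $y\ne g(v)$. In particular, $P\ne0$. When $m=1$, this shows that $g$ is Lipschitz, so $g$ is Lipschitz in all cases.

Call $h:\mathbb R^m\to\mathbb R$ *admissible* if it is Lipschitz, $C^1$, and satisfies $\|P^T\nabla h\|\le1$ everywhere.

**Lemma 3.** *Every admissible $h$ satisfies $\mathcal J(h)\ge D_m\ge\mathcal J(g)$.*

*Proof.* Let $K=\mathrm{Lip}(h)$, and for $\epsilon>0$ put
$$Q=\Big(\frac{PP^T+\epsilon I}{1+\epsilon K^2}\Big)^{1/2}.$$
Then $\|Q\nabla h\|\le1$, so $\phi=h\circ Q$ is 1-Lipschitz. If $h(v+Pu)=y$, then $\phi(Q^{-1}v+Q^{-1}Pu)=y$. Also $\|Q^{-1}P\|_{op}^2\le1+\epsilon K^2$. Since $Q^{-1}v$ is linear in $\eta$, we get $D_m\le(1+\epsilon K^2)\mathcal J(h)$. Let $\epsilon\to0$ and use (10). ∎

### E.2 Folding the Link

**Lemma 4.** *If $0<\theta(a_0)<1$ at some point $a_0$, then some admissible $h$ has $\mathcal J(h)<\mathcal J(g)$.*

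*Proof.* **The perturbation.** Choose an open ball around $a_0$ on which $0<\theta_0\le\theta\le\theta_1<1$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, compactly supported in this ball, and equal to one near $a_0$.

Fix $\lambda\in(1,1/\theta_1)$. Let $\Gamma$ be an odd, 1-periodic $C^1$ function with $-2\le\Gamma'\le\lambda-1$ and $\Gamma'(0)=-2$. To obtain one, take $\Gamma'$ even and of mean zero, with a narrow dip at the integers. Since $\Gamma(0)=\Gamma(\frac12)=0$ and $\Gamma'\ge-2$, we have $|\Gamma|\le1$.

For $\omega$ uniform on $[-\frac12,\frac12]$, define
$$h=h_{\epsilon,\omega}=g+\epsilon\,\chi\,\Gamma(g/\epsilon+\omega).$$
Its gradient is $(1+\chi\Gamma')\nabla g+\epsilon\Gamma\nabla\chi$. So $\|P^T\nabla h\|\le\lambda\theta_1+O(\epsilon)$ on the ball, and $h=g$ off $\operatorname{supp}\chi$. Thus $h$ is admissible for all small $\epsilon$ and all $\omega$.

**Its effect on one point.** Fix $(a,y)$ with $r=d_g(a,y)<\infty$. Let $u$ attain this distance, and put $q=a+Pu$. If $q\notin\operatorname{supp}\chi$, then $h(q)=y$ and $d_h(a,y)\le r$.

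Otherwise put $e=P^T\nabla g(q)/\theta(q)^2$. By the Lagrange multiplier rule, $u$ is parallel to $e$, so $|\langle u,e\rangle|=r/\theta(q)$. Uniform continuity of $\nabla g$ on compact sets gives
$$\frac{h(q+\epsilon\tau Pe)-y}{\epsilon}=G_{\omega'}(\tau)+o(1),\qquad G_{\omega'}(\tau)=\tau+\chi(q)\Gamma(\tau+\omega'). \tag{11}$$
Here $\omega'=\omega+y/\epsilon$ modulo one, which is again uniform. The error is uniform in $|\tau|\le2$, $q\in\operatorname{supp}\chi$ and $\omega$.

Since $G_{\omega'}(-2)\le-1$ and $G_{\omega'}(2)\ge1$, the left side of (11) has a zero in $[-2,2]$. Hence for all small $\epsilon$, uniformly in $(a,y,\omega)$,
$$d_h(a,y)\le r+2\epsilon/\theta_0. \tag{12}$$

For a finer estimate, define
$$\tau_-(\omega')=\inf\{\tau:G_{\omega'}(\tau)>0\},\qquad\tau_+(\omega')=\sup\{\tau:G_{\omega'}(\tau)<0\}.$$
Both lie in $[-1,1]$. Oddness of $\Gamma$ gives $\tau_-(-\omega')=-\tau_+(\omega')$. Therefore
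$$\beta(q):=\mathbb E\tau_+=-\mathbb E\tau_-=\tfrac12\mathbb E(\tau_+-\tau_-).$$

We can have $\tau_+<\tau_-$ only if $G_{\omega'}$ vanishes on an interval. This means that $s\mapsto s+\chi(q)\Gamma(s)$ equals $\omega'$ on an interval, which happens for at most countably many $\omega'$. So $\beta(q)\ge0$.

If $\chi(q)=1$, then $G_0(0)=0$ and $G_0'(0)=-1$. Thus $\tau_-<\tau_+$ for all $\omega'$ near zero, and $\beta(q)>0$.

For fixed $\omega'$, the intermediate value theorem shows that the left side of (11) has a zero in $[-2,\tau_-+o(1)]$ and a zero in $[\tau_+-o(1),2]$. Any zero $\tau$ gives
$$d_h(a,y)^2\le\|u+\epsilon\tau e\|^2=r^2+2\epsilon\tau\langle u,e\rangle+O(\epsilon^2).$$
Use the first zero if $\langle u,e\rangle\ge0$, and the second otherwise. Averaging over $\omega'$, with (12) for domination, gives
$$\limsup_{\epsilon\to0}\frac{\mathbb E_\omega\, d_h(a,y)^2-r^2}{\epsilon}\le-\frac{2\beta(q)\,r}{\theta(q)} .$$

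**Averaging over the data.** The upper limit on the left is thus nonpositive for every $(a,y)$ with $r<\infty$. It is negative whenever $r>0$ and $\chi(q)=1$.

If $a$ is close to $a_0$ and $|y-g(a)|$ is small but nonzero, then $0<r\le2|y-g(a)|/\theta_0$. So $q$ is close to $a_0$ and $\chi(q)=1$. By (E), such pairs $(v,y)$ have positive probability.

By (10) and (12), the difference quotients have an integrable upper bound. The reverse Fatou lemma, along any sequence $\epsilon\to0$, gives $\mathbb E_\omega\mathcal J(h_{\epsilon,\omega})<\mathcal J(g)$ for some small $\epsilon$. Some value of $\omega$ therefore gives the required $h$. ∎

### E.3 Rigidity

By Lemmas 3 and 4, the continuous function $\theta$ takes only the values $0$ and $1$. It is not identically zero, so $\theta\equiv1$. For each $a$, the function $G(u)=g(a+Pu)$ is thus $C^1$ with $\|\nabla G\|\equiv1$.

We recall why such a function is affine. By Peano's theorem and boundedness of $\nabla G$, the equation $\dot u=\nabla G(u)$ with $u(0)=0$ has a solution on all of $\mathbb R$. It has unit speed, and $G(u(\tau))=G(0)+\tau$. Since $G$ is 1-Lipschitz, $\|u(\tau)-u(\tau')\|\ge|\tau-\tau'|$. So $u(\tau)=\tau e$ for a unit vector $e$. For every $w$,
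$$G(0)+\tau-\|w-\tau e\|\le G(w)\le G(0)-\tau+\|w+\tau e\|.$$
Letting $\tau\to\infty$ gives $G(w)=G(0)+\langle e,w\rangle$.

Consequently $g(a+Pu)=g(a)+\langle P^T\nabla g(a),u\rangle$ for all $a$ and $u$. Since $g$ is Lipschitz, $g(a+Pu)-g(a'+Pu)$ is bounded in $u$. Hence
$$P^T(\nabla g(a)-\nabla g(a'))=0\qquad\text{for all }a,a'.$$
These differences span $\mathbb R^m$, because $\rho(g)=m$. So $P=0$, a contradiction. ∎

## F Proof of Theorem 5

By Theorem 4, $D_1\le C_0\sigma^2$, where $C_0$ depends only on the law of $\xi$. We may take $C_0=4/3$ when $\xi=\pm1$.

Consider $\sigma_j\to0$, 1-Lipschitz links $\phi_j$, and variables $t_j=a_j\eta+b_j\zeta$ and $y_j=g(\eta)+\sigma_j\xi$, where $\zeta$ is an independent standard Gaussian. Suppose that
$$\mathbb E(\phi_j(t_j)-y_j)^2\le(C_0+1/j)\sigma_j^2,\qquad\mathbb E\,\ell_j^{\phi_j}(t_j,y_j)\le(C_0+1/j)\sigma_j^2. \tag{13}$$
For fixed $\sigma_j$ and $j$, Corollary 1 shows that the interpolant satisfies (13) with probability tending to one. If a conclusion of the theorem failed for arbitrarily small $\sigma$, we could therefore choose realizations that satisfy (13) and violate that conclusion for every $j$. So it suffices to study subsequential limits of sequences satisfying (13).

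### F.1 A Stationary Limit

Define the random 1-Lipschitz functions
$$\psi_j(p)=\psi_j(p;\eta,\zeta)=\frac{\phi_j(t_j+\sigma_jp)-g(\eta)}{\sigma_j}.$$
The test error equals $\sigma_j^2(1+\mathbb E\psi_j(0)^2)$. By (13) and the Arzelà–Ascoli theorem, the laws of the $\psi_j$ are tight in $C(\mathbb R)$. Pass to a subsequence converging in law to some $\psi$, which we take independent of $\xi$.

The function $\eta\mapsto\mathbb E_\zeta\phi_j(a_j\eta+b_j\zeta)$ is $|a_j|$-Lipschitz and converges to $g$ in $L^2$. Since $g$ is continuous and not Lipschitz, $|a_j|\to\infty$.

Fix $p_0$ and let $\eta'=\eta+\sigma_jp_0/a_j$. Then
$$\psi_j(p+p_0;\eta,\zeta)=\psi_j(p;\eta',\zeta)+\frac{g(\eta')-g(\eta)}{\sigma_j}.$$
The last term tends to zero almost surely, by the mean value theorem. The law of $\eta'$ tends to that of $\eta$ in total variation. Hence $\psi$ is stationary.

We have
$$\ell^{\phi_j}_j(t_j,y_j)/\sigma_j^2=\min_p\{p^2+j^2(\psi_j(p)-\xi)^2\}.$$
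Skorokhod's representation theorem and the Fatou argument used for (10) now give
$$\mathbb E\operatorname{dist}(0,\psi^{-1}(\xi))^2\le C_0,\qquad\liminf_j\mathbb E\psi_j(0)^2\ge\mathbb E\psi(0)^2. \tag{14}$$

### F.2 General Noise

Let $\pi_0=\Pr(|\xi|\ge1)$, which is positive because $\mathbb E\xi^2=1$. Put $r=\sqrt{2C_0/\pi_0}$. By (14) and Markov's inequality, with probability at least $\pi_0/2$ there is a point of $[-r,r]$ where $|\psi|\ge1$. On this event, the Lipschitz property gives $\int_{-r-1}^{r+1}\psi^2\ge2/3$. By stationarity,
$$\mathbb E\psi(0)^2\ge\frac{\pi_0}{6(r+1)} .$$
The first part follows, with $c_\xi$ equal to half of this bound.

### F.3 Two-Point Noise

Let $S_\pm=\psi^{-1}(\pm1)$. These closed sets are at distance at least $2$ from each other. Put
$$d_\pm(p)=\operatorname{dist}(p,S_\pm),\qquad c(p)=\tfrac12\big(d_+(p)^2+d_-(p)^2\big),\qquad O=\{p:d_+(p)<2,\ d_-(p)<2\}.$$
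By (14), $\mathbb Ec(0)\le4/3$. Outside $O$ we have $c\ge2$.

Take $p\in O$, and choose nearest points to $p$ in $S_+$ and $S_-$. They are at least $2$ apart, so they lie on opposite sides of $p$. Translate and reflect so that they are $0\in S_+$ and $l\in S_-$, with $2\le l<4$.

There is no point of $S_+$ in $(0,p]$, by minimality. There is none in $(p,l+2)$ either, since it would be at distance less than $2$ from $l$. Likewise, $S_-$ does not meet $(-2,l)$.

Hence $O\cap[0,l]=(l-2,2)$. This interval is a component of $O$, and on it $d_+(p')=p'$ and $d_-(p')=l-p'$. The average of $c$ over this component equals the average of $p'^2$ over $(l-2,2)$, which is at least $4/3$.

Every component of $O$ has length at most $2$. Allowing for the two components that may be cut by the endpoints, for every $N>0$ we get
$$\int_0^N\Big(c(p)-\frac43\Big)dp\ge\frac23\,\big|[0,N]\setminus O\big|-\frac{16}3 .$$
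Take expectations, use stationarity, divide by $N$ and let $N\to\infty$. This gives $\Pr(0\notin O)=0$. So, almost surely, $O$ has full Lebesgue measure.

It follows that $l=2$ for every component, since $[0,l-2]$ lies outside $O$. The line is therefore tiled by intervals of length $2$, across each of which $\psi$ passes from one of $\pm1$ to the other. A 1-Lipschitz function can do this only linearly.

Thus $\psi$ is the triangle wave, and its phase is uniform by stationarity. In particular, $\mathbb E\psi(0)^2=1/3$. By (14), the lower limit of the test error divided by $\sigma_j^2$ is at least $4/3$. By (13), its upper limit is at most $4/3$. ∎
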